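# On a short proof of recovery from the Restricted Isometry Property in Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A theorem of Bastounis and Hansen states that the Restricted Isometry Property (RIP) in levels guarantees stable and robust recovery by $\ell^1$ minimization, provided that the levels cover every coordinate and each local sparsity $s_i$ is positive. We give a short, self-contained proof of this theorem, including both error estimates and constants that depend only on the RIP in levels constant. Earlier proofs break the tail of the error into sparse pieces. We leave the tail whole and instead threshold one auxiliary vector, so that the RIP in levels is needed on a single index set. For the same sparsity patterns, the argument gives recovery under the weaker condition $\delta_{2\mathbf s,\mathbf M}<(1+\sum_i s_i/\min_i s_i)^{-1/2}$. With one level, this is the known sharp bound $1/\sqrt2$.**

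## I. Introduction

In compressed sensing we observe an unknown vector $w\in\mathbb C^n$ through a matrix $U\in\mathbb C^{m\times n}$. The data $y\in\mathbb C^m$ satisfy $\|Uw-y\|_2\le\epsilon$, and we attempt to recover $w$ by solving

$$\min_{w'\in\mathbb C^n}\|w'\|_1\quad\text{subject to}\quad\|Uw'-y\|_2\le\epsilon. \tag{1}$$

If $w$ consists of the wavelet coefficients of an image, then its sparsity varies from scale to scale. This led to the model of sparsity in levels [3], and to a version of the RIP [4] adapted to that model by Bastounis and Hansen [1], [2]. Their main theorem bounds the error in (1) when the RIP in levels constant is small enough.

Our aim is to simplify the proof of that theorem. Section II recalls its statement and the existing arguments. Section III contains the new proof, which uses only elementary inequalities and the fact that the norm of a Hermitian matrix is the largest modulus of its eigenvalues. Section IV discusses the improved condition that the proof yields.

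## II. Uniform recovery in levels

### A. $(\mathbf s,\mathbf M)$-sparsity and the RIP in levels

Throughout, we fix integers $0=M_0<M_1<\dots<M_l=n$ and call $\{M_{i-1}+1,\dots,M_i\}$ the $i$th level. We also fix integers $s_1,\dots,s_l$ with $1\le s_i\le M_i-M_{i-1}$. The requirements $M_l=n$ and $s_i\ge1$ are the two structural hypotheses of [1, Theorem 2]. We write $v_\Lambda$ for the vector that agrees with $v$ on $\Lambda$ and vanishes elsewhere.

**Definition 1.** *A set of indices is $(\mathbf s,\mathbf M)$-sparse if it has at most $s_i$ elements in the $i$th level for every $i$. A vector is $(\mathbf s,\mathbf M)$-sparse if its support is. The $\ell^1$ distance from $w$ to the set of such vectors is denoted by $\sigma_{\mathbf s,\mathbf M}(w)_1$. Replacing each $s_i$ by $2s_i$ defines $(2\mathbf s,\mathbf M)$-sparsity.*

**Definition 2.** *The RIP in levels constant $\delta_{2\mathbf s,\mathbf M}$ of $U$ is the least $\delta\ge0$ such that every $(2\mathbf s,\mathbf M)$-sparse vector $v$ obeys*

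$$(1-\delta)\|v\|_2^2\le\|Uv\|_2^2\le(1+\delta)\|v\|_2^2. \tag{2}$$

We shall use the quantities

$$\tilde s=\sum_i s_i,\qquad k=\min_i s_i,\qquad \eta=\frac{\max_i s_i}{k},\qquad \kappa=\frac{\tilde s}{k}.$$

Note that $1\le\kappa\le l\eta$. The result to be proved is the following.

**Theorem 1** (Bastounis and Hansen [1, Theorem 2]). *Let $(\mathbf s,\mathbf M)$ be as above, and assume that $\delta=\delta_{2\mathbf s,\mathbf M}$ satisfies*

$$\delta<\frac{1}{\sqrt{l\left(\sqrt\eta+\frac14\right)^2+1}}. \tag{3}$$

*Let $w,\widetilde w\in\mathbb C^n$ and $y\in\mathbb C^m$ be such that*

$$\|Uw-y\|_2\le\epsilon,\qquad\|U\widetilde w-y\|_2\le\epsilon,\qquad\|\widetilde w\|_1\le\|w\|_1, \tag{4}$$

*and write $\sigma=\sigma_{\mathbf s,\mathbf M}(w)_1$. Then*

$$\|w-\widetilde w\|_1\le C_1\sigma+D_1\sqrt{\tilde s}\,\epsilon, \tag{5}$$

$$\|w-\widetilde w\|_2\le\frac{\sigma}{\sqrt{\tilde s}}\left(C_2+C_2'\sqrt[4]{l\eta}\right)+\epsilon\left(D_2+D_2'\sqrt[4]{l\eta}\right), \tag{6}$$

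*where the six constants depend on $\delta$ alone. In particular, if $\|Uw-y\|_2\le\epsilon$, then (5) and (6) hold for every solution $\widetilde w$ of (1).*

### B. Why decompose the tail?

Let $h=\widetilde w-w$, and let $T$ index the largest entries of $h$ in each level. The tail $h_{T^c}$ need not be sparse, so (2) does not apply to it. The proofs known to us deal with this in one of two ways.

1) *Consecutive blocks.* Condition (3) is the multilevel form of the bound $\delta_{2s}<4/\sqrt{41}$ of Andersson and Strömberg [5], see also [6, Chapter 6]. That argument sorts the tail into blocks and proves a refined inner product estimate for each block. It then sums the block norms using the square root lifting inequality, which is the source of the term $\frac14$. The original proof of Theorem 1 in [2] passes through a robust nullspace property in levels, from which the error bounds are derived separately.

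2) *Convex combinations.* For one level, Cai and Zhang [7] reached $\delta_{2s}<1/\sqrt2$. They show by induction that the tail is a convex combination of sparse vectors, and insert these vectors into a quadratic identity with tuned parameters. Traonmilin and Gribonval [8] extended this method to general cones using atomic norms. For sparsity in levels, their theory gives recovery when $\delta<(2+l\eta)^{-1/2}$, see [9, Section 4.2.3]. A refinement for two levels appears in [10].

Neither decomposition is needed. The tail enters the problem only through its inner product with the single vector

$$g=(U^*U-I)h_T,$$

and this inner product is controlled by the $k$ largest entries of $g$ outside $T$. These entries can be adjoined to $T$ without violating $(2\mathbf s,\mathbf M)$-sparsity, whichever levels they lie in. Thus one application of (2) handles the head of $h$ and the tails of all the levels together.

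### C. Sources of the ingredients

Step 1 below is the standard cone inequality, and restricting $U^*U-I$ to a sparse set is also standard [6]. The thresholding estimate in Step 2 is the familiar duality for the sum of the $k$ largest moduli of a vector. It may be viewed as the dual form of the polytope lemma of [7], and on this side it takes one line to prove.

Singling out the large entries of a dual vector goes back at least to the exceptional sets of Candès and Tao [4]. It also occurs in an argument of Rudelson reproduced by Needell and Tropp [11]. The factor $1+\kappa^{1/4}$ in our $\ell^2$ bound appears, under a different RIP hypothesis, in [12, Theorem 3.5]. Our contribution is the way these ingredients are combined, and no result from these papers is assumed in the proof.

## III. Recovery results using the RIP in levels

### A. The main estimate

**Theorem 2.** *Let $(\mathbf s,\mathbf M)$ be as in Section II-A, let $\delta=\delta_{2\mathbf s,\mathbf M}$, and assume that*

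$$\theta:=\delta\sqrt{1+\kappa}<1.$$

*If $w,\widetilde w,y$ satisfy (4) and $\sigma=\sigma_{\mathbf s,\mathbf M}(w)_1$, then*

$$\|w-\widetilde w\|_1\le2\sqrt{\tilde s}\,R,\qquad\|w-\widetilde w\|_2\le\left(1+\sqrt[4]{\kappa}\right)R,$$

*where*

$$R=\frac{2}{1-\theta}\left(\frac{\sigma}{\sqrt{\tilde s}}+\sqrt{1+\delta}\,\epsilon\right).$$

*Proof.* Put $h=\widetilde w-w$, so that $\|Uh\|_2\le2\epsilon$. Let $T$ consist of the indices of the $s_i$ entries of $h$ of largest modulus in the $i$th level, for each $i$. Ties are broken arbitrarily. Set

$$r=\|h_T\|_2+\frac{2\sigma}{\sqrt{\tilde s}}.$$

*Step 1: the size of the tail.* Choose an $(\mathbf s,\mathbf M)$-sparse set $\Lambda$ with $\|w_{\Lambda^c}\|_1=\sigma$. By (4),

$$\|w_\Lambda\|_1+\sigma\ \ge\ \|w+h\|_1\ \ge\ \|w_\Lambda\|_1-\|h_\Lambda\|_1+\|h_{\Lambda^c}\|_1-\sigma,$$

so $\|h_{\Lambda^c}\|_1\le\|h_\Lambda\|_1+2\sigma$. Replacing $\Lambda$ by $T$ can only decrease the left side and increase the right side. Moreover, $\|h_T\|_1\le\sqrt{\tilde s}\,\|h_T\|_2$, and each entry of $h_{T^c}$ is dominated in modulus by at least $k$ entries of $h_T$. Hence

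$$\|h_{T^c}\|_1\le\sqrt{\tilde s}\,r,\qquad\|h_{T^c}\|_\infty\le\frac{r}{\sqrt k}\le\frac{\sqrt{\tilde s}\,r}{k}. \tag{7}$$

*Step 2: one threshold.* Put $g=(U^*U-I)h_T$. Let $S$ index the $k$ entries of $g$ of largest modulus outside $T$, with $S=T^c$ if $|T^c|<k$. Since $k\le s_i$ for all $i$, the set $T\cup S$ is $(2\mathbf s,\mathbf M)$-sparse. By (2), the Hermitian submatrix of $U^*U-I$ indexed by $T\cup S$ has its eigenvalues in $[-\delta,\delta]$. Therefore

$$\|g_{T\cup S}\|_2\le\delta\|h_T\|_2. \tag{8}$$

Let $\lambda=\|g_{(T\cup S)^c}\|_\infty$. Then $|g_j|\ge\lambda$ on $S$, and either $|S|=k$ or $\lambda=0$. Using (7), we obtain

$$
\begin{aligned}
\sum_{j\notin T}|h_j||g_j|
&\le\lambda\|h_{T^c}\|_1+\|h_{T^c}\|_\infty\sum_{j\in S}\left(|g_j|-\lambda\right)\\
&\le\frac{\sqrt{\tilde s}\,r}{k}\,\|g_S\|_1\ \le\ \sqrt\kappa\,r\,\|g_S\|_2 .
\end{aligned}
$$

Adding the terms with $j\in T$, and applying the Cauchy–Schwarz inequality and (8), gives

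$$|\langle h,g\rangle|\le r\left(\|g_T\|_2+\sqrt\kappa\,\|g_S\|_2\right)\le r\sqrt{1+\kappa}\,\|g_{T\cup S}\|_2\le\theta r\|h_T\|_2. \tag{9}$$

*Step 3: conclusion.* By the definition of $g$, together with (2) and (9),

$$\|h_T\|_2^2=\langle Uh,Uh_T\rangle-\langle h,g\rangle\le\left(2\sqrt{1+\delta}\,\epsilon+\theta r\right)\|h_T\|_2 .$$

Thus $\|h_T\|_2\le2\sqrt{1+\delta}\,\epsilon+\theta r$, which is also true when $h_T=0$. Adding $2\sigma/\sqrt{\tilde s}$ to both sides and rearranging shows that $r\le R$. Finally, (7) yields $\|h\|_1\le2\sqrt{\tilde s}\,r$ and

$$\|h\|_2\le\|h_T\|_2+\sqrt{\|h_{T^c}\|_\infty\|h_{T^c}\|_1}\le\left(1+\sqrt[4]\kappa\right)r. \qquad\blacksquare$$

### B. Proof of Theorem 1

Since $l(\sqrt\eta+\frac14)^2\ge l\eta+\frac12\ge\kappa+\frac12$, condition (3) implies that $\theta^2+\delta^2/2<1$. Hence Theorem 2 applies, and

$$1-\theta\ge\frac{1-\theta^2}{2}>\frac{\delta^2}{4}.$$

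It follows that $(1-\theta)^{-1}\le K$, where $K=4/\delta^2$ if $\delta>0$ and $K=1$ if $\delta=0$. As $\kappa\le l\eta$, we obtain (5) and (6) with

$$C_1=4K,\qquad D_1=4K\sqrt{1+\delta},\qquad C_2=C_2'=2K,\qquad D_2=D_2'=2K\sqrt{1+\delta}.$$

These depend on $\delta$ alone. Lastly, if $w$ is feasible for (1), then every solution $\widetilde w$ of (1) satisfies (4). $\blacksquare$

**Remark 1.** The bound $K$ serves only to remove $(\mathbf s,\mathbf M)$ from the constants, as Theorem 1 demands. For a given sparsity pattern one should keep the factor $(1-\theta)^{-1}$ of Theorem 2, which never exceeds $K$ and tends to $1$ as $\delta\to0$.

## IV. The size of the RIP in levels constant

Because $\kappa\le1+(l-1)\eta$, Theorem 2 applies whenever

$$\delta_{2\mathbf s,\mathbf M}<\frac{1}{\sqrt{2+(l-1)\eta}}.$$

For every sparsity pattern allowed in Section II-A, this threshold is strictly larger than the one in (3). It is also strictly larger than the threshold $(2+l\eta)^{-1/2}$ of [8], [9].

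When $l=1$ we have $\kappa=1$, and Section III-A becomes a short proof of the Cai–Zhang condition $\delta_{2s}<1/\sqrt2$ for complex vectors, with noise and approximate sparsity included. No larger constant works for all $s$ [13], [7]. For several levels, some dependence on $l$ and $\eta$ is known to be unavoidable [2]. We do not claim that $(1+\kappa)^{-1/2}$ is the best possible threshold when $l\ge2$, and we leave the determination of that threshold open.

## References

[1] A. Bastounis and A. C. Hansen, "On random and deterministic compressed sensing and the Restricted Isometry Property in Levels," in *Proc. Int. Conf. Sampling Theory and Applications (SampTA)*, 2015.

[2] A. Bastounis and A. C. Hansen, "On the absence of the RIP in real-world applications of compressed sensing and the RIP in levels," arXiv:1411.4449.

[3] B. Adcock, A. C. Hansen, C. Poon, and B. Roman, "Breaking the coherence barrier: A new theory for compressed sensing," arXiv:1302.0561.

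[4] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[5] J. Andersson and J.-O. Strömberg, "On the theorem of uniform recovery of random sampling matrices," arXiv:1206.5986.

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser/Springer, New York, 2013.

[7] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," arXiv:1306.1154.

[8] Y. Traonmilin and R. Gribonval, "Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all," arXiv:1510.00504.

[9] Y. Traonmilin, G. Puy, R. Gribonval, and M. Davies, "Compressed sensing in Hilbert spaces," arXiv:1702.04917.

[10] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

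[11] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," arXiv:0803.2392.

[12] B. Adcock, V. Antun, and A. C. Hansen, "Uniform recovery in infinite-dimensional compressed sensing and applications to structured binary sampling," arXiv:1905.00126.

[13] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inform. Theory*, vol. 55, no. 5, pp. 2203–2214, 2009.
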